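# Stationary Policies in Stochastic Dynamic Programming with Generalized Discounting: Sharp Bounds on the Loss

Claude

*Autonomous unpublished manuscript*

We consider a Markov decision process with a bounded one-period utility, in which the expectation of $u_0+\delta(u_1+\delta(u_2+\cdots))$ is maximized. When the discount function $\delta$ is nonlinear, optimal policies may depend on the history. We determine how much is lost by using a nonrandomized stationary policy instead. In every finite weakly communicating model, and in Borel models satisfying two average optimality inequalities, a single stationary policy is persistently optimal up to a single constant for all concave $\delta$, however long the effective horizon $H$. The value is then given, up to a constant, by an explicit integral. For finite models we find the exact worst-case order of the loss. For concave, convex and arbitrary $\delta$ it is, respectively, $1$, $1$ and $\sqrt H$ in weakly communicating models, and $\sqrt H$, $H$ and $H$ in general.

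*Key words:* stochastic dynamic programming; variable discounting; stationary policies; persistent optimality; stochastic order

*MSC subject classification:* Primary: 90C40; secondary: 90C39, 60E15, 91B62

## 1. Introduction

Two theorems of Blackwell account for much of the usefulness of discounted dynamic programming. The expectation of $\sum_t\beta^tu_t$ can be maximized by a stationary policy [4], and in a finite model one such policy serves for all $\beta$ close to one [3]. Both rest on the linearity of discounting.

Building on Koopmans [13], Jaśkiewicz, Matkowski and Nowak [11] studied the expectation of

$$U=u_0+\delta(u_1+\delta(u_2+\cdots)),\tag{1}$$

where $\delta$ is a nonlinear discount function. This allows, for instance, gains and losses to be discounted at different rates; see also [12]. They proved the existence of *persistently optimal* policies, which remain optimal after every history. These policies come from an infinite system of Bellman equations and are not stationary in general. Bäuerle et al. [1] later recovered stationarity by changing the criterion, so that expectation and discounting alternate; see also Piunovskiy et al. [16]. This leaves open how much of Blackwell's theory survives for the expectation of (1) itself.

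Let $\beta$ be the Lipschitz constant of $\delta$, and call $H=1/(1-\beta)$ the horizon. In an ergodic model, $U$ can be of order $H$ with fluctuations of order $\sqrt H$. Since $\delta$ is nonlinear, these fluctuations can move the expected utility by an amount of order $\sqrt H$, and a policy can react to them.

Our main result, Theorem 1, says that for concave $\delta$ all such reactions together are worth only a bounded amount. In a finite weakly communicating model, take an average optimal stationary policy with the least asymptotic variance. Let $g$ be its gain and $\sigma^2$ its variance. This policy is persistently $C$-optimal for every concave $\delta$, with $C$ independent of $\delta$. Moreover, if $\sigma>0$, the value is

$$V_\delta(x)=\frac{\int z\,e^{-\Phi(z)}\,dz}{\int e^{-\Phi(z)}\,dz}+O(1),\qquad \Phi'(z)=\frac{2}{\sigma^2}\big(z-\delta(z)-g\big),\tag{2}$$

uniformly in $\delta$. No smoothness or scaling of $\delta$ is assumed. The theorem has a counterpart for convex $\delta$, and it holds in Borel models under Conditions (E) of §3.

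We then show what happens without either hypothesis. Over finite models, the worst-case loss of the best nonrandomized stationary policy has the following order (Theorem 5).

| | concave $\delta$ | convex $\delta$ | arbitrary $\delta$ |
|---|---|---|---|
| weakly communicating models | $1$ | $1$ | $\sqrt H$ |
| all finite models | $\sqrt H$ | $H$ | $H$ |

Theorem 4 adds that, when the rescaled utility of constant streams has a strictly increasing limit, the loss is $o(H)$ in all finite models exactly when this limit is concave. Throughout, the one-period utility is bounded, whereas [11] allows it to be unbounded below. Our constants depend on the model and are not optimized.

Several ingredients have antecedents. Minimizing variance among average optimal policies goes back to Mandl [14]; see also Jaquette [10] and Hernández-Lerma et al. [9]. Extreme variances govern convex and concave functions of controlled sums; see Fang et al. [6] for rates. Formula (2) is a diffusion approximation. Bounded-error approximations of this type are known for random walks (Siegmund [18]) and Markovian queues (Gurvich [7], Braverman et al. [5]). Bäuerle and Rieder [2] apply a utility function to a linearly discounted sum, and Venel and Ziliotto [19] treat patient weights that depend on the past.

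The difficulty in (1) is that the recursion runs backward in time while the policy runs forward. The implicit weights depend on the future, and the continuation utilities need not be Markov in either direction. We therefore use stochastic orders, as in the comparison method for monotone Markov chains (Müller and Stoyan [15]). The main step is to construct two laws that satisfy exact one-step inequalities and stay a bounded distance apart, uniformly in $\delta$. This is done in §6, which does not refer to the decision model.

## 2. Preliminaries

Let $R$ be the real line, and let $\operatorname{sp}(v)=\sup v-\inf v$. For integrable random variables, write $Z\preceq Z'$ if $E\psi(Z)\le E\psi(Z')$ for all concave nondecreasing Lipschitz functions $\psi$. This is equivalent to

$$E(z-Z)^+\ge E(z-Z')^+\quad\text{for all }z\in R;\tag{3}$$

see [15, §1.5]. The *distance* between two laws on $R$ is the largest difference between the integrals of a 1-Lipschitz function.

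A *discount function* is a nondecreasing $\delta\colon R\to R$ such that $\rho(z):=z-\delta(z)$ is an increasing homeomorphism of $R$. Both $\delta$ and $\rho$ are then 1-Lipschitz. Every function satisfying (A1) and (A2) of [11] is of this kind.

Put $\varphi=\rho^{-1}$, so that $\varphi(c)$ is the utility of the constant stream $c$. Every increasing homeomorphism $\varphi$ with $\varphi(c)-c$ nondecreasing arises in this way, and $\varphi$ is concave (convex) exactly when $\delta$ is. The *horizon* $H(\delta)\in[1,\infty]$ is the Lipschitz constant of $\varphi$. It equals $1/(1-\beta)$, where $\beta$ is the Lipschitz constant of $\delta$.

**Lemma 1.** *Let $r$ be an increasing homeomorphism of $R$, let $\{y_n\}$ be bounded, and let $\tau_n\ge1$. Assume that the maps $S_n(z)=y_n+z-\tau_nr(z)$ are nondecreasing. Then $W_n=S_n(W_{n+1})$, $n\ge0$, has a unique bounded solution. It satisfies*

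$$\inf_j y_j/\tau_j\le r(W_n)\le\sup_j y_j/\tau_j,\qquad W_0=\lim_{n\to\infty} S_0\circ\cdots\circ S_n(z)\quad(z\in R).$$

*Proof.* Let $I$ be any compact interval such that $r(I)$ contains all $y_j/\tau_j$. Each $S_n$ is 1-Lipschitz and maps $I$ into itself. For $\varepsilon>0$ there is $\kappa>0$ such that $r$ increases by at least $\kappa$ on every subinterval of $I$ of length at least $\varepsilon$. Each $S_n$ shortens such an interval by at least $\kappa$. Hence the nested intervals $S_m\circ\cdots\circ S_n(I)$ shrink to a point $W_m$, and the assertions follow. □

In particular, a bounded stream $\mathbf u=\{u_t\}$ determines a unique bounded solution of $U_t=u_t+\delta(U_{t+1})$. We define (1) by $U_\delta(\mathbf u):=U_0$.

**Lemma 2.** *Let $\mathbf u$ take values in $[c_0,c_1]$.*

(a) *$\rho(U_t)\in[c_0,c_1]$ and $|U_t-U_{t+1}|\le c_1-c_0$.*

(b) *If $\beta\in(0,1]$ is a Lipschitz constant of $\delta$ and $\mathbf u'$ is bounded, then*

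$$U_\delta(\mathbf u)-U_\delta(\mathbf u')\le\sup_{n\ge1}\sum_{t<n}\beta^t(u_t-u'_t).$$

(c) *If $\tilde\delta$ is a discount function with $|\varphi-\tilde\varphi|\le K$ on $[c_0,c_1]$, then $|U_\delta(\mathbf u)-U_{\tilde\delta}(\mathbf u)|\le K$.*

*Proof.* Part (a) follows from Lemma 1 and $U_t-U_{t+1}=u_t-\rho(U_{t+1})$.

For (b), truncate both recursions at period $N$ with a common terminal value. The difference is $\sum_{t<N}b_t\beta^t(u_t-u_t')$ with $1=b_0\ge b_1\ge\cdots\ge0$. This is a convex combination of the partial sums. Let $N\to\infty$.

For (c), let $z=\varphi(c)$ and $\tilde z=\tilde\varphi(\tilde c)$, where $c,\tilde c\in[c_0,c_1]$, and suppose $z\le\tilde z+K$. If $c\ge\tilde c$, then $\delta(z)=z-c\le\tilde\delta(\tilde z)+K$. If $c<\tilde c$, then $\delta(z)\le\varphi(\tilde c)-\tilde c\le\tilde\delta(\tilde z)+K$. Apply this backward from the terminal values $\varphi(c_0)$ and $\tilde\varphi(c_0)$, pass to the limit, and use symmetry. □

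## 3. The dynamic programming model

The model consists of:

(i) Borel spaces $X$ of states and $A$ of actions;

(ii) a Borel set $D\subset X\times A$ with nonempty sections $A(x)$;

(iii) a transition probability $q$ from $D$ to $X$;

(iv) a bounded Borel one-period utility $u\colon D\to R$.

The discount function is not regarded as part of the model. **In §§3–5, $C$ and the constants in $O(\cdot)$ may depend on the model, but never on $\delta$.** The value of $C$ may change from line to line.

Policies $\pi$ may be randomized and may depend on the history $h_m=(x_0,a_0,\dots,x_m)$. A *stationary policy* is a Borel map $f$ with $f(x)\in A(x)$. Put $u_t=u(x_t,a_t)$, $U=U_\delta(\mathbf u)$, and

$$V_\delta(x,\pi)=E_x^\pi U,\qquad V_\delta(x)=\sup_\pi V_\delta(x,\pi).$$

As in [11], $f$ is *persistently $\varepsilon$-optimal* if $E^f_{h_m}U\ge\sup_\pi E^\pi_{h_m}U-\varepsilon$ for every history $h_m$.

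Write $qv(x,a)=\int v(x')\,q(dx'\mid x,a)$. Given numbers $g$ and $\sigma\ge0$, and bounded Borel functions $v,k$ on $X$, define

$$y(x,a,x')=u(x,a)-g+v(x')-v(x),$$

$$\Delta(x,a)=-\int y\,q(dx'\mid x,a),\qquad s(x,a)=\int y^2\,q(dx'\mid x,a),\qquad \Gamma=s+qk-k-\sigma^2.$$

**Conditions (E).** For some such $g,\sigma,v,k$, a stationary policy $f$, a Borel set $X_0$ and a constant $K$:

(E0) $X_0$ is closed under $f$, and its hitting time $T$ satisfies $\sup_xE^f_xT<\infty$.

(E1) $\Delta\ge0$ on $D$, and $\Delta(x,f(x))=0$ on $X_0$.

(E2) $\Gamma\ge-K\sqrt\Delta$ on $D$, and $\Gamma(x,f(x))=0$ on $X_0$.

For convex $\delta$ we replace (E2) by:

(E2′) $\Gamma\le K\sqrt\Delta$ on $D$, and $\Gamma(x,f(x))=0$ on $X_0$. In addition, $\sigma>0$ or the model is finite.

Condition (E1) is the usual average optimality inequality. Condition (E2) says that variance cannot be pushed below $\sigma^2$ without giving up some gain.

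A finite model is *weakly communicating* if its states form one communicating class together with states that are transient under every policy. Unichain and communicating models are examples. In such a model the average optimality equation has a solution with constant gain, for every reward function; see Puterman [17, Chapters 8 and 9].

**Lemma 3.** (a) *Every finite weakly communicating model satisfies* (E0)–(E2). *It also satisfies* (E0), (E1), (E2′), *possibly with different data.*

(b) *Let the sets $A(x)\subset R^d$ be compact and convex, and let $u(x,\cdot)$ be continuous. Suppose that, for all Borel sets $B$ and all admissible arguments,*

$$|q(B\mid x,a)-q(B\mid x',a')|\le\alpha<1,\qquad |q(B\mid x,a)-q(B\mid x,a')|\le K_0|a-a'|.$$

*Then $g+v=\max_a(u+qv)$ has a bounded Borel solution. If $u+qv$ is strongly concave in $a$, uniformly in $x$, then* (E0)–(E2) *hold. So does* (E2′) *if $\sigma>0$.*

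*Proof.* (a) Let $(g,v)$ solve the average optimality equation. Then $\min_a\Delta(x,a)=0$ for each $x$. For a large $K_1$, solve

$$\sigma^2+k(x)=\min_a\{s+K_1\Delta+qk\}(x,a),$$

and let $f$ be a minimizer. Since some policy has $\Delta\equiv0$, the optimal average cost $\sigma^2$ lies in $[0,\max s]$. It is the mean of $s+K_1\Delta$ on each recurrent class of $f$. There are finitely many stationary policies and recurrent classes. Thus, for large $K_1$, $\Delta$ vanishes on all recurrent classes of $f$. Let $X_0$ be their union. Finally, $\Gamma\ge-K_1\Delta\ge-K\sqrt\Delta$. For (E2′), argue in the same way with $\max_a\{s-K_1\Delta+qk\}$.

(b) The Bellman operator is a contraction in the span seminorm, which gives $g$, $v$ and a Borel maximizer $f$; see Hernández-Lerma [8, Chapter 3]. The same contraction for the chain of $f$ gives $\sigma^2\geq 0$ and $k$ with $\Gamma(x,f(x))=0$ on $X_0=X$. Since $s=q(v^2)-(qv)^2+\Delta^2$, we have $|\Gamma(x,a)|\le C|a-f(x)|+\Delta^2$. Strong concavity gives $|a-f(x)|\le C\sqrt{\Delta(x,a)}$. Hence $|\Gamma|\le K\sqrt\Delta$. □

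## 4. Main results

### 4.1. One stationary policy for all concave discount functions

If $\sigma>0$, let $G_\delta$ be the law with density proportional to

$$\exp\Big(-\frac2{\sigma^2}\int_{\varphi(g)}^z(\rho(w)-g)\,dw\Big).$$

If $\sigma=0$, let $G_\delta$ be the unit mass at $\varphi(g)$.

**Theorem 1.** *Assume* (E0)–(E2). *There is a constant $C$ such that, for every concave discount function $\delta$, every concave nondecreasing 1-Lipschitz $\psi$, and all $x$ and $\pi$,*

$$E_x^\pi\psi(U)-C\le\int\psi\,dG_\delta\le E_x^f\psi(U)+C.\tag{4}$$

*Consequently, $f$ is persistently $2C$-optimal for all concave $\delta$, and $|V_\delta(x)-\int z\,dG_\delta|\le C$. Under* (E0), (E1), (E2′), *the same holds with "convex" in place of "concave."*

*Proof.* Given $h_m$, we have $U=\psi(U_m)$ with $\psi(z)=u_0+\delta(\cdots+\delta(u_{m-1}+\delta(z))\cdots)$. This function is nondecreasing and 1-Lipschitz, and it is concave (convex) if $\delta$ is. Thus it suffices to prove (4).

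*Step 1. Reductions.* Replacing $u$ by $u-g$ and $\delta(z)$ by $\delta(z+\varphi(g))-\delta(\varphi(g))$ shifts both $U$ and $G_\delta$ by $-\varphi(g)$. So assume $g=0$ and $\delta(0)=0$.

By Lemma 2(a), $|U_0-U_T|\le T\operatorname{sp}(u)$. By (E0) and the strong Markov property, the second inequality in (4) need only be proved for $x\in X_0$.

Put $y_t=y(x_t,a_t,x_{t+1})$, $\Delta_t=\Delta(x_t,a_t)$, $\Sigma_n=\sum_{t<n}y_t$ and $M_0=\sup|y|$. Lemma 2(b) with $\beta=1$ gives

$$|U-U_\delta(\mathbf y)|\le\operatorname{sp}(v).\tag{5}$$

We may therefore work with $U_\delta(\mathbf y)$. In Steps 2–4 we assume $\sigma>0$.

*Step 2. Measuring time by variance.* Fix an integer $m$ with $m\sigma^2\ge\max\{4,2\operatorname{sp}(k)\}$, and set

$$Y_n=\Sigma_{(n+1)m}-\Sigma_{nm},\qquad \tau_n=\tfrac12\big(m\sigma^2+k(x_{nm})-k(x_{(n+1)m})\big)\ge1.$$

Let $E_n$ denote expectation given $h_{nm}$. Sums over $t$ in this step run over $nm\le t<(n+1)m$. Put $\bar\Delta=E_n\sum\Delta_t\in[0,mM_0]$, so that $E_nY_n=-\bar\Delta$. For $j<t$ in the block, $|E_ny_jy_t|=|E_ny_j\Delta_t|\le M_0E_n\Delta_t$. The definition of $\Gamma$ now gives

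$$\Big|E_nY_n^2-2E_n\tau_n-E_n\sum\Gamma(x_t,a_t)\Big|\le2mM_0\bar\Delta .$$

Also, $E_n\sum\sqrt{\Delta_t}\le\sqrt{m\bar\Delta}$. Hence there is $M\ge1$, depending only on the model, such that $|Y_n|\le M$, $\tau_n\le M$ and, for every policy,

$$\tfrac12E_nY_n^2\ge E_n\tau_n-M\sqrt{\bar\Delta}\quad\text{under (E2)},\tag{6}$$

$$\tfrac12E_nY_n^2\le E_n\tau_n+M\sqrt{\bar\Delta}\quad\text{under (E2′)}.\tag{7}$$

Under $f$, starting in $X_0$, we have $\bar\Delta=0$ and $\frac12E_nY_n^2=E_n\tau_n$.

*Step 3. Concave $\delta$.* Let $L=L(M)$ be given by Proposition 1 in §6. Put $r_0=2\rho/\sigma^2$, and define $r$ by $r^{-1}(c)=r_0^{-1}(c)+Lc$. Then $r$ is convex and $(1/L)$-Lipschitz, and $r(w)=r_0(w-Lr(w))$. The random maps

$$S_n(z)=Y_n+z-\tau_nr(z)$$

are concave, nondecreasing and 1-Lipschitz. Let $W_n$ be the solution from Lemma 1, so that $|r(W_n)|\le M$. Lemma 4 in §6, with $d_n=2\tau_n/\sigma^2$ and $W_n'=W_n-Lr(W_n)$, yields

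$$|U_\delta(\mathbf y)-W_0|\le C.\tag{8}$$

Take the variables $Z^\pm$ of Proposition 1, independent of the process. The function $\psi_n=\psi\circ S_0\circ\cdots\circ S_{n-1}$ is concave, nondecreasing, 1-Lipschitz, and determined by $h_{nm}$. Applying Proposition 1(a) conditionally on $h_{nm}$ and using (6), we obtain

$$E_x^\pi\psi_{n+1}(Z^+)\le E_x^\pi\psi_n(Z^+).$$

By Lemma 1 and dominated convergence, $E_x^\pi\psi(W_0)\le E\psi(Z^+)$. In the same way, Proposition 1(b) gives $E_x^f\psi(W_0)\ge E\psi(Z^-)$ for $x\in X_0$. By Propositions 1 and 2, the laws of $Z^\pm$ are within distance $C$ of $G_\delta$. Together with (5) and (8), this proves (4).

*Step 4. Convex $\delta$.* Repeat Step 3 for the stream $-\mathbf y$ and the concave functions $-\delta(-z)$ and $-\psi(-z)$. By (7), Proposition 1(b) now applies to every policy, while Proposition 1(a) applies to $f$. Changing signs gives (4).

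*Step 5. The case $\sigma=0$.* Under $f$, starting in $X_0$, the sequence $\Sigma_n$ is a martingale with $E\Sigma_n^2\le\operatorname{sp}(k)$. Lemma 2(b) and Doob's inequality give $E_x^f|U_\delta(\mathbf y)|\le C$. This proves the second inequality in (4).

In the concave case, the increments $y_t$ have nonpositive conditional means under any policy. Repeated use of Jensen's inequality on the truncated recursion gives $E_x^\pi\psi(U_\delta(\mathbf y))\le\psi(0)$.

In the convex case the model is finite, so $|y|\le Cy^2$ and $\Gamma\le C\Delta$. We may take $k\ge0$. For a sufficiently small fixed $\theta>0$,

$$\int e^{\theta y}(1+\theta^2k(x'))\,q(dx'\mid x,a)-1-\theta^2k(x)\le-\theta\Delta+\theta^2\big(\tfrac34s+qk-k\big)+C\theta^3s\le-\theta\Delta+\theta^2\Gamma\le0.$$

Thus $e^{\theta\Sigma_n}(1+\theta^2k(x_n))$ is a supermartingale. The maximal inequality gives $E_x^\pi\sup_{n\ge0}\Sigma_n\le C$, and Lemma 2(b) completes the proof. □

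**Remark 1.** For persistent $2C$-optimality, $\delta$ need only be concave (convex) on the interval of attainable utilities. Indeed, interpolate $\varphi$ linearly on finer and finer grids of $[\inf u,\sup u]$, extend linearly, and use Lemma 2(c). This covers, for example, $\delta(z)=\log(1+z)$ on $[0,\infty)$ with $u\ge0$, which is not a Banach contraction.

### 4.2. Arbitrary discount functions and multichain models

**Theorem 2.** *Assume* (E0) *and* (E1). *There is $C$ such that $f$ is persistently $C\sqrt{H(\delta)}$-optimal for every discount function $\delta$ with finite horizon.*

*Proof.* Let $H=\max\{H(\delta),2\}$ and $\beta=1-1/H$. Normalize as in Step 1 above. The martingale $\sum_{t<n}\beta^t(y_t+\Delta_t)$ has second moments at most $M_0^2H$. By (5), Lemma 2(b) and Doob's inequality, with (E0) used as in Step 1, we get in the original normalization

$$E_x^\pi(U-\varphi(g))^+\le C\sqrt H,\qquad E_x^f|U-\varphi(g)|\le C\sqrt H.\tag{9}$$

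Hence $E_x^\pi\psi(U)\le E_x^f\psi(U)+2C\sqrt H$ for every nondecreasing 1-Lipschitz $\psi$. This gives persistent optimality as before. □

For a finite model define

$$\operatorname{loss}(\delta)=\min_f\max_x\,[V_\delta(x)-V_\delta(x,f)],$$

where $f$ ranges over stationary policies. The next result uses the Bellman equation of Bäuerle et al. [1],

$$w(x)=\max_{a\in A(x)}\{u+q(\delta\circ w)\}(x,a).\tag{10}$$

Here the policy depends on $\delta$, and we do not claim persistence.

**Theorem 3.** *For every finite model there is $C$ with the following property. If $\delta$ is concave with finite horizon and $f$ attains the maximum in* (10), *then $V_\delta(x)-V_\delta(x,f)\le C\sqrt{H(\delta)}$ for all $x$.*

*Proof.* The operator $\mathcal T$ on the right of (10) is a monotone contraction. Its fixed point $w$ satisfies $\rho(w(x))\in[\min u,\max u]$. Jensen's inequality, applied conditionally on $h_1$, gives $V_\delta\le\mathcal TV_\delta$. Hence $V_\delta\le w$.

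Let $P$ be the transition matrix of $f$, let $P^*$ be its Cesàro limit, and put $u_f(x)=u(x,f(x))$. Then

$$(I-P)w=u_f-P\rho(w).\tag{11}$$

The right side is bounded by $\operatorname{sp}(u)$. Since $w-P^*w=(I-P+P^*)^{-1}(I-P)w$ and there are finitely many $f$, we get $\|w-P^*w\|_\infty\le C$.

Consider a recurrent class $Q$ with gain $g_Q$. By (11), the mean of $\rho(w)$ under its invariant law is $g_Q$. So $\varphi(g_Q)$ lies between the least and greatest values of $w$ on $Q$, and $|P^*w-\varphi(g_Q)|\le C$ on $Q$. It follows that

$$w(x)\le E_x^f\varphi(g_Q)+C,$$

where $Q$ is now the class eventually reached. On each class, a solution of the Poisson equation gives (E1) for the uncontrolled chain. The second estimate in (9) and Lemma 2(a) therefore yield $V_\delta(x,f)\ge E_x^f\varphi(g_Q)-C\sqrt{H(\delta)}$. □

Concavity is the exact dividing line in the following sense.

**Theorem 4.** *Let $\delta_n$ have finite horizons $H_n\to\infty$. Suppose that $\varphi_n/H_n$ converges pointwise to a strictly increasing function $\bar\varphi$.*

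(a) *If $\bar\varphi$ is concave, then $\operatorname{loss}(\delta_n)=o(H_n)$ in every finite model.*

(b) *Otherwise, there is a three-state model, depending only on $\bar\varphi$, in which $\liminf_n\operatorname{loss}(\delta_n)/H_n>0$.*

*Proof.* The functions $\varphi_n/H_n$ are 1-Lipschitz, so they converge locally uniformly.

(a) The function $H_n\bar\varphi(c)+c$ corresponds to a concave discount function with horizon at most $H_n+1$. It differs from $\varphi_n$ by $o(H_n)$ on compact sets. Apply Lemma 2(c) and Theorem 3.

(b) Since $\bar\varphi$ is strictly increasing and not concave, there are $c_1<c<c_2$ and $p\in(0,1)$ such that

$$\bar\varphi(c)=p\bar\varphi(c_1)+(1-p)\bar\varphi(c_2),\qquad \kappa:=c-pc_1-(1-p)c_2>0.$$

Let the initial state have utility $c$. The decision maker may stay there or leave. Leaving leads to absorbing states with utilities $c_1$ and $c_2$, with probabilities $p$ and $1-p$. Both stationary policies yield $H_n\bar\varphi(c)+o(H_n)$.

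Now spend $N=\lfloor tH_n\rfloor$ periods in the initial state. On branch $i$, Lemma 2(a) gives, for $j\le N$,

$$U_j\le\varphi_n(c_i)+N(c_2-c_1)\le\varphi_n(c_i+\kappa/2),$$

provided that $t>0$ is small and $n$ is large. Hence

$$U_0=U_N+\sum_{j=1}^N\big(c-\rho_n(U_j)\big)\ge\varphi_n(c_i)+N(c-c_i-\kappa/2).$$

The expectation is at least $H_n\bar\varphi(c)+N\kappa/2-o(H_n)$. □

**Theorem 5.** *Fix an entry $b(H)$ of the table in §1. Let $\mathcal L(H)$ be the supremum of $\operatorname{loss}(\delta)$ over the discount functions in its column with $H(\delta)\le H$. Then $\mathcal L(H)=O(b(H))$ in every model of its row, and $\liminf_{H\to\infty}\mathcal L(H)/b(H)>0$ in some model of its row.*

*Proof.* The upper bounds follow from Lemma 3(a), Theorems 1–3, and the bound $\operatorname{loss}(\delta)\le H(\delta)\operatorname{sp}(u)$ from Lemma 2(a). The lower bounds of order $H$ follow from Theorem 4(b), applied to the convex functions $(1-1/H)z^+-(1-2/H)z^-$. The remaining ones are given by Examples 3–5. □

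## 5. Examples

The first two examples apply Theorem 1. The last three prove sharpness. Some discount functions below have flat parts. Replacing $\varphi(c)$ by $\varphi(c)+c$ makes them strictly increasing, raises the horizon by one, and changes all utilities by $O(1)$.

**Example 1 (Gains and losses).** Assume (E0)–(E2) with $g=0$. Let $\delta(z)=(1-\lambda_+)z^+-(1-\lambda_-)z^-$, where $0<\lambda_-\le\lambda_+\le1$. The law $G_\delta$ consists of two half-normal pieces, and Theorem 1 gives

$$V_\delta(x)=\frac{\sigma}{\sqrt\pi}\Big(\frac1{\sqrt{\lambda_+}}-\frac1{\sqrt{\lambda_-}}\Big)+O(1),$$

uniformly in both rates. The same formula applies to the chain of any unichain stationary policy with gain zero, with its own variance. When $\lambda_+=2\lambda_-$, such a policy with variance above $\sigma^2$ loses an amount of order $\sqrt H$. Thus average optimality alone does not suffice in Theorem 1.

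**Example 2 (A growth model).** Let $X=[0,1]$ be the set of stocks, and let $a\in[0,x]$ be consumption. Let $u(a)$ be continuous, increasing and strongly concave, for instance $\sqrt a$. Suppose that

$$q(\cdot\mid x,a)=p(x-a)\nu_1+(1-p(x-a))\nu_0,$$

where $p\colon[0,1]\to[0,\alpha]$ is concave and Lipschitz, $\alpha<1$, and $\nu_1$ is stochastically larger than $\nu_0$. The function $v$ of Lemma 3(b) is nondecreasing, because a larger stock permits the same investment with more consumption. Hence $qv$ is concave in $a$, and (E0)–(E2) hold. The average optimal consumption rule is therefore persistently $C$-optimal for all concave $\delta$.

**Example 3 (The loss need not vanish).** The utility is $0$ in period 0, and $0$ or $10$ with equal probabilities in period 1. In period 2 both branches reach a common state with utility $0$, where a lottery may be accepted. It pays $b_+$ or $-b_-$ in period 3 with equal probabilities. All other utilities are zero, and the process ends in one absorbing state. The model is unichain.

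Let $\delta(z)=\beta_+z^+-\beta_-z^-$. Take $(\beta_+,\beta_-,b_+,b_-)=(\frac14,\frac12,6,1)$ for the concave case and $(\frac12,\frac14,1,6)$ for the convex case. The gain from accepting has the sign of $\beta_+^2b_+-\beta_-^2b_-$ after $10$, and of $\beta_+^3b_+-\beta_-^3b_-$ after $0$. In both cases these signs are opposite. Hence $\operatorname{loss}(\delta)>0$.

**Example 4 (A communicating model with loss of order $\sqrt H$).** Let $X=\{-1,0,1\}$ and $u(x,a)=x$. At $0$ one may stay, or toss a fair coin and move to $\pm1$. From $\pm1$ the process returns to $0$. For $H\ge64$ put $\ell=\lfloor\sqrt H/8\rfloor$ and

$$\delta(z)=(1-1/H)\max\{-\ell,\min\{z,\ell\}\}.$$

Since $\delta$ is odd, both stationary policies yield zero from state $0$.

Consider instead tossing until the sum of the tosses is $\ell$ above its running minimum, and then staying forever. Let $N$ be the number of tosses, and let $-n_*$ be the final running minimum. The gambler's ruin formulas give $EN=\ell(\ell+1)$ and $P(n_*\ge j)=(\ell/(\ell+1))^j$. The total sum $\ell-n_*$ has mean zero.

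Every tail sum of the stream is at most $\ell$, and $\delta(z)\ge\min\{z,\ell\}-\ell/H$. Backward induction from period $2N$ gives $U\ge\ell-n_*-2N\ell/H$. Also $U\ge-\ell$. Therefore

$$EU\ge E(n_*-2\ell)^+-\frac{2\ell^2(\ell+1)}H\ge\Big(e^{-2}-\frac1{16}\Big)\ell .$$

**Example 5 (Concave discounting with loss of order $\sqrt H$).** The process starts in a pair of states where the utilities are independent fair signs $\varepsilon_t$ for as long as one stays. Leaving leads with probability $1-p$ to an absorbing state with utility $0$. With probability $p$ it leads to a closed class with independent fair utilities $\pm K$. Fixing the first sign affects utilities only by $O(1)$.

Let $\beta=1-1/H$, $\ell=\sqrt H$ and $\delta(z)=\beta\min\{z,\ell\}$. Then

$$U=\inf_{n\ge1}\Big(\sum_{t<n}\beta^tu_t+\beta^n\ell\Big).$$

Put $D_n=\sum_{t<n}\beta^t\varepsilon_t$ and $a_H=E\sup_{n\ge0}(-D_n)/\ell$. As $H\to\infty$, the variables $D_\infty/\ell$ are bounded in $L^2$ and converge in law to a normal variable $\xi$ with mean $0$ and variance $1/2$. Together with Doob's inequality, this gives $1/4\le a_H\le2$ for large $H$. Let $\kappa=\frac12E(\xi-1)^+$, and impose $pK=\kappa$.

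Under the policy that never leaves, $U\le\min\{D_\infty,1+\ell\}$, so $EU/\ell\le-2\kappa+o(1)$. Every other stationary policy leaves after a time of bounded mean. Thus all stationary policies satisfy

$$EU/\ell\le-\kappa a_H+p+o(1).$$

Now leave after $n=\lfloor tH\rfloor$ periods, where $t\le1/2$, and put $D^*=\max_{j\le n}|D_j|$. On the absorbing branch, $U\ge D_n-(2D^*-\ell/2)^+$. By Doob's $L^4$ inequality, the expectation of this bound is at least $-C_0t^2\ell$, with an absolute constant $C_0$. On the other branch, the expected utility is at least $-ED^*-\beta^nKa_H\ell$, and $ED^*\le2\ell$. The gain over every stationary policy is therefore at least

$$\Big(\tfrac\kappa4(1-e^{-t})-C_0t^2-3p-o(1)\Big)\sqrt H .$$

The bracket has a positive limit if we first choose $t$ small and then $p$ small. This model satisfies (E0) and (E1), so (E2) cannot be omitted from Theorem 1.

## 6. Basic comparison results

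In this section $C$ depends only on the parameters named in each statement. We begin with a bounded change of time.

**Lemma 4.** *Let $\delta$ be a discount function, $|y_t|\le M_0$, $\Sigma_t=\sum_{j<t}y_j$, and $m\ge1$ an integer. Let $d_n>0$ have partial sums $s_n=\sum_{j<n}d_j$ with $|s_n-nm|\le m/2$. Suppose that bounded sequences $W_n,W_n'$ satisfy*

$$W_n=\Sigma_{(n+1)m}-\Sigma_{nm}+W_{n+1}-d_n\rho(W'_{n+1}),\qquad |W_n-W_n'|\le M_1,\qquad|\rho(W_n')|\le M_1 .$$

*Then $|U_\delta(\mathbf y)-W_0|\le C(m,M_0,M_1)$.*

*Proof.* Let $U_t$ be the continuation utilities of $\mathbf y$. Put $\xi(s)=U_{t+1}$ on $[t,t+1)$ and $\zeta(s)=W'_{n+1}$ on $[s_n,s_{n+1})$. The two recursions give

$$U_0+\int_0^t\rho(\xi)=U_t+\Sigma_t,\qquad W_0+\int_0^{s_n}\rho(\zeta)=W_n+\Sigma_{nm}.$$

Define $\Lambda(s)=U_0-W_0+\int_0^s(\rho(\xi)-\rho(\zeta))$. The functions $\rho(\xi)$ and $\rho(\zeta)$, and the increments of $U_t$ and $W_n$, are bounded by $C$. Moreover, $|t-nm|\le2m$ whenever the two intervals above meet. Hence

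$$|\Lambda-(\xi-\zeta)|\le C_1$$

for some $C_1=C_1(m,M_0,M_1)$. In particular, $\Lambda$ is bounded.

Suppose that $\Lambda(0)>C_1+\varepsilon$ for some $\varepsilon>0$. As long as $\Lambda\ge C_1+\varepsilon$, we have $\xi-\zeta\ge\varepsilon$. Since $\xi$ and $\zeta$ are bounded, $\Lambda'$ is then bounded below by a positive number. So $\Lambda\to\infty$, a contradiction. The case $\Lambda(0)<-C_1$ is symmetric. □

**Lemma 5.** *Let $\ell>0$ and $\omega(z)=\ell+|z|$.*

(a) *Let $\Theta$ be continuously differentiable, with $\Theta(0)=0$, $z\Theta'(z)\ge0$, and $|\Theta'(z)|\ge1/(2\ell)$ for $|z|\ge\ell$. Then, with an absolute constant $C$,*

$$\int\omega e^{-\Theta/2}\le C\ell^2,\qquad\int\omega|\Theta'|e^{-\Theta/2}\le C\ell .$$

(b) *Let $\mu,\mu'$ be finite measures of mass at least $\ell/9$, with $\int|z|\,d\mu\le C_1\ell^2$ and $\int\omega\,d|\mu-\mu'|\le C_1\ell$. Then their normalizations are within distance $C(C_1)$.*

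*Proof.* (a) We have $e^{-\Theta(z)/2}\le2e^{-|z|/(4\ell)}$. By integration by parts, the second integral equals $4\ell+2\int e^{-\Theta/2}$.

(b) If $\psi$ is 1-Lipschitz and $\int\psi\,d\mu=0$, then $|\psi(z)|\le|z|+9C_1\ell\le C\omega(z)$. Hence $|\int\psi\,d\mu'|\le C\ell$. Divide by $\mu'(R)$. □

Let $\mathcal R$ be the set of convex increasing homeomorphisms $r$ of $R$ with $r(0)=0$. For $r\in\mathcal R$, let $G[r]$ be the law with density proportional to $\exp(-\int_0^zr)$. Define the *scale* $\ell$ of $r$ by $\ell\,|r(-\ell)|=1$. By convexity, $|r(z)|\ge1/\ell$ for all $|z|\ge\ell$.

**Proposition 1.** *For every $M\ge1$ there are $L\ge2M$ and $C$ with the following property. For each $(1/L)$-Lipschitz $r\in\mathcal R$ there are integrable variables $Z^+$ and $Z^-$, with laws within distance $C$ of $G[r]$, that satisfy* (a) *and* (b) *below. Here $(Y,\tau)$ is any random pair independent of $Z^\pm$, with $|Y|\le M$ and $1\le\tau\le M$.*

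(a) *If $EY=-\Delta\le0$ and $\frac12EY^2\ge E\tau-M\sqrt\Delta$, then $Y+Z^+-\tau r(Z^+)\preceq Z^+$.*

(b) *If $EY=\Delta\ge0$ and $\frac12EY^2\le E\tau+M\sqrt\Delta$, then $Z^-\preceq Y+Z^--\tau r(Z^-)$.*

*Proof.* *Step 1. Construction.* Put $B=100M^2$, and choose $L$ so that $B(L^{-1/2}+4M/L)\le1/4$. The scale of $r$ satisfies $\ell\ge\sqrt L$. Define

$$\eta(z)=B\Big(\frac1\ell+\max_{|w-z|\le4M}|r(w)|\Big).$$

Then

$$B\big(|r|+1/\ell\big)\le\eta\le B|r|+\tfrac14,\qquad|\eta(z)-\eta(w)|\le\tfrac14\quad\text{if }|z-w|\le4M.\tag{12}$$

Let $z_\pm=r^{-1}(\pm1/(2B))$. Then $z_-\le-\ell$, and $\eta\le1$ on $[z_--4M,z_++4M]$. Set

$$J^\pm(z)=\exp\Big(-\int_0^zr\,(1+\eta)^{\pm1}\Big),\qquad p^\pm=(1+\eta)^{\pm1}J^\pm,$$

so that $(J^\pm)'=-rp^\pm$. By (12), $\Theta:=-\log J^-$ satisfies the hypotheses of Lemma 5(a), and $|\Theta'|\le1/B$.

Let $\mu^-$ have density $p^-$ on $R$. Let $\mu^+$ have density $p^+$ on $[z_-,z_+]$, together with atoms of mass $2BJ^+(z_\pm)$ at $z_\pm$. The laws of $Z^\pm$ are the normalizations of $\mu^\pm$.

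For $\mu$ equal to either measure, put

$$F(z)=\mu((-\infty,z]),\qquad P(z)=\int(z-w)^+\mu(dw),\qquad J(z)=-\int_{(-\infty,z]}r\,d\mu .$$

For $\mu^-$ we have $J=J^-$. For $\mu^+$ we have $J=J^+$ on $[z_-,z_+)$ and $J=0$ elsewhere. In particular, $Er(Z^\pm)=0$.

*Step 2. An identity.* For $0\le t\le M$, let $w_t$ be the inverse of the increasing map $w\mapsto w-tr(w)$. Since $L\ge2M$,

$$|w_t(z)-z|\le2t|r(z)|.\tag{13}$$

Differentiating $(z-w+tr(w))^+$ in $t$ and using Fubini's theorem, we get

$$\int(z-w+\tau r(w))^+\mu(dw)=P(z)-\int_0^\tau J(w_t(z))\,dt.$$

Since $P$ is a primitive of $F$, the quantity

$$\mathcal E(z):=E\int(z-Y-w+\tau r(w))^+\mu(dw)-P(z)$$

equals

$$-F(z)\,EY+E\int_0^{|Y|}|F(z-t\operatorname{sgn}Y)-F(z)|\,dt-E\int_0^\tau J(w_t(z-Y))\,dt.\tag{14}$$

By (3), we must show that $\mathcal E\ge0$ in (a) and $\mathcal E\le0$ in (b).

Fix $z$, and put

$$\varepsilon=\frac1\ell+\max_{|w-z|\le3M}|r(w)|,\qquad d=\Big(|r(z)|+\frac1\ell\Big)^{-1}\in[1/\varepsilon,\ell].$$

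Then $\eta\ge B\varepsilon$ on $[z-M,z+M]$. We also have

$$|r|\le1/d\quad\text{on }[z-d,z].\tag{15}$$

Indeed, $r\le r(z)\le1/d$ on this interval. If $z\le0$, convexity gives $r(z)-r(z-d)\le-r(-d)\le1/\ell$. If $z>0$, then $r(z-d)\ge r(-\ell)=-1/\ell$.

*Step 3. Proof of* (a). If $z\notin(z_-,z_+)$, then $P(z)=\mu^+(R)(z-EZ^+)^+$. Jensen's inequality, $Er(Z^+)=0$ and $EY\le0$ give $\mathcal E(z)\ge0$.

Let $z\in(z_-,z_+)$ and $j=J^+(z)$. Then $B\varepsilon\le1$. Within distance $3M$ of $z$ we have $|(\log J^+)'|\le2\varepsilon$, and hence $e^{-6M\varepsilon}j\le J^+\le e^{6M\varepsilon}j$. By (13), the last expectation in (14) is at most $e^{6M\varepsilon}j\,E\tau$.

On $[z-M,z+M]$ we have $p^+\ge p_*:=(1+B\varepsilon)e^{-6M\varepsilon}j$. So every interval of length $t\le M$ with endpoint $z$ has mass at least $tp_*$. This remains true if the interval extends beyond $z_\pm$, because the atom there has mass $2BJ^+(z_\pm)\ge Bp^+(z_\pm)\ge Mp_*$. The middle term of (14) is therefore at least $\frac12p_*EY^2$. Thus

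$$\mathcal E(z)\ge\Delta F(z)-Mp_*\sqrt\Delta+\big(p_*-e^{6M\varepsilon}j\big)E\tau .$$

Here $p_*\le2j$ and $p_*-e^{6M\varepsilon}j\ge(B-24M)\varepsilon j\ge B\varepsilon j/2$.

It remains to bound $F(z)$ from below. By (15), $J^+\ge e^{-2}j$ on $[z-d,z]\cap[z_-,z_+]$. If $z-d\ge z_-$, this gives $F(z)\ge e^{-2}dj$. Otherwise the atom at $z_-$, of mass $J^+(z_-)/|r(z_-)|$, gives the same bound. Minimizing over $\sqrt\Delta$, we conclude that

$$\mathcal E(z)\ge-\frac{M^2j^2}{F(z)}+\frac{B\varepsilon j}2\ge\Big(\frac B2-e^2M^2\Big)\varepsilon j\ge0 .$$

*Step 4. Proof of* (b). Let $j=J^-(z)$ and $\varepsilon'=\varepsilon/(1+B\varepsilon)$. Within distance $3M$ of $z$ we have $|\Theta'|\le\varepsilon'$. So on $[z-M,z+M]$,

$$p^-\le p^*:=e^{3M\varepsilon'}j/(1+B\varepsilon),$$

while on $[z-3M,z+3M]$,

$$J^-\ge e^{-3M\varepsilon'}j=p^*(1+B\varepsilon)e^{-6M\varepsilon'}\ge p^*\big(1+(B-6M)\varepsilon\big).\tag{16}$$

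Suppose first that $\varepsilon>1$. The first two terms of (14) sum to at most $M^2p^*/2$. By (13), inequality (16) applies at $w_t(z-Y)$ for $t\le\tau/\varepsilon$. The last expectation is thus at least $(B-6M)p^*$, and $\mathcal E(z)\le0$.

Now let $\varepsilon\le1$. Then (16) applies for all $t\le\tau$, so

$$\mathcal E(z)\le-\Delta F(z)+Mp^*\sqrt\Delta-(B-6M)\varepsilon p^*E\tau .$$

By (12) and (15), on $[z-d,z]$ we have $J^-\ge j/e$ and $1+\eta\le\frac54(1+B\varepsilon)$. Since $3M\varepsilon'\le0.03$, it follows that $F(z)\ge dp^*/4\ge p^*/(4\varepsilon)$. Maximizing over $\sqrt\Delta$ gives

$$\mathcal E(z)\le(M^2+6M-B)\varepsilon p^*\le0 .$$

*Step 5. The distance to $G[r]$.* Let $\mu^0$ have density $J^0=\exp(-\int_0^zr)$. Then $J^+\le J^0\le J^-$. The measures $\mu^0$, $\mu^+$ and $\mu^-$ all have density at least $e^{-2}$ on $[-\ell,0]$. Also, $\int|z|\,d\mu^0\le C\ell^2$ by Lemma 5(a). By Lemma 5(b), it suffices to prove

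$$\int\omega\,d|\mu^\pm-\mu^0|\le C\int\omega\,\bar\eta\,e^{-\Theta/2}\le C\ell,\qquad\text{where }\bar\eta:=\frac\eta{1+\eta}.\tag{17}$$

The function $\eta$ increases with $|z|$ on each of the half-lines $z\ge4M$ and $z\le-4M$. Hence, for $z\in[z_-,z_+]$,

$$0\le\log\frac{J^-(z)}{J^+(z)}\le3\int_0^z\eta\,\Theta'\le12M|r(z)|+3\eta(z)\Theta(z)\le C\eta(z)(1+\Theta(z)).$$

On this interval we also have $|p^\pm-J^\pm|\le\eta J^-$ and $\eta\le2\bar\eta$. Therefore $|p^\pm-J^0|\le C\bar\eta e^{-\Theta/2}$ there.

Outside $[z_-,z_+]$ we have $\bar\eta\ge1/3$, and the densities of all three measures are at most $e^{-\Theta}$. Since $|\Theta'|\le1$, the contribution of each atom is at most $C$ times the integral of $\omega\bar\eta e^{-\Theta/2}$ over the adjacent outer unit interval. This proves the first inequality in (17).

For the second, monotonicity of $r$ and (12) give

$$\bar\eta(z)\le B/\ell+2B|\Theta'(z-4M)|+2B|\Theta'(z+4M)|.$$

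A shift by $4M$ changes $\omega e^{-\Theta/2}$ by a factor of at most $C$. Lemma 5(a) completes the proof. □

The last result removes the regularization used in the proof of Theorem 1.

**Proposition 2.** *Let $r_0\in\mathcal R$ be $N$-Lipschitz, let $L\ge1$, and let $r^{-1}(c)=r_0^{-1}(c)+Lc$. Then $G[r]$ and $G[r_0]$ are within distance $C(N,L)$.*

*Proof.* Let $\ell$ be the scale of $r_0$, let $\omega=\ell+|z|$, and put $\Phi_0(z)=\int_0^zr_0$. Define

$$\mu(dz)=e^{-\Phi_0}\,dz,\qquad\mu'(dz)=(1+Lr_0')\,e^{-\Phi_0-Lr_0^2/2}\,dz .$$

The map $z\mapsto w=z+Lr_0(z)$ carries $\mu'$ to the measure with density $\exp(-\int_0^wr)$. Since $|r(w)|\le\min\{|r_0(w)|,|w|\}$, we have $\mu'(R)\ge\mu(R)\ge\ell/e$ and $\mu'(R)\ge1$. The mean displacement of the map is

$$L\int|r|\,dG[r]=2L/\mu'(R)\le2L.$$

It remains to compare $\mu$ with $\mu'$. Integration by parts gives $\int\omega r_0'e^{-\Phi_0}\le\int\omega r_0^2e^{-\Phi_0}$. The Lipschitz bound gives $r_0^2\le2N\Phi_0$. Therefore, by Lemma 5(a),

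$$\int\omega\,d|\mu-\mu'|\le L\int\omega\big(r_0'+\tfrac12r_0^2\big)e^{-\Phi_0}\le C\int\omega|r_0|e^{-\Phi_0/2}\le C\ell .$$

The same lemma gives $\int|z|\,d\mu\le C\ell^2$. Now apply Lemma 5(b). □
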